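# OrthoSAM on Convex Quadratics: A Sharp Error Floor for Large Matrices, Small Steps and Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

OrthoSAM orthogonalizes both the ascent and the descent step of sharpness-aware minimization. For a $\beta$-smooth loss on $m\times n$ matrices ($m\ge n$) and a perturbation radius $\rho$, its convergence guarantee leaves a residual gradient norm of about $\sqrt n\,\beta\rho$. We determine how far this term can be reduced on convex quadratics, for the update with exact polar factors. For large $n$, small positive gradient noise and sufficiently small steps, the worst-case residual is

$$(c_\star+o(1))\sqrt n\,\beta\rho,\qquad c_\star=\tfrac14\Big(\tfrac{\sqrt5-1}{2}\Big)^{5/2}\approx0.0751 .$$

The lower bound holds on a least-squares problem, from every initialization, with arbitrarily small label noise. A second example has no noise and approaches the constant $1/18$ from an open set of initializations. The matching upper bound follows from a sharp inequality for the mean of a random polar factor. If only one of the two steps is orthogonalized, the small-step residual on convex quadratics vanishes with the noise.

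## 1 Introduction

Sharpness-Aware Minimization (SAM; Foret et al., 2021) takes its descent direction from a gradient evaluated at an adversarially perturbed point. The radius $\rho$ of the perturbation usually stays fixed during training. On a $\beta$-smooth loss it changes the gradient by at most $\beta\rho$, and the known guarantees for SAM have an error floor of this order, independent of the dimension (Si & Yun, 2023).

OrthoSAM (Anonymous, 2027) replaces both gradients in SAM by their polar factors. Its authors report that the two replacements improve accuracy much more together than separately. Their guarantee, however, has the floor $(\sqrt n+1)(\sigma+\beta\rho)$, where $\sigma^2$ bounds the gradient variance. The proof treats the perturbation as an arbitrary error of norm $\rho$. One could therefore hope to remove the factor $\sqrt n$ by using the actual ascent rule, or to remove the whole $\rho$ term on simple losses.

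We show that neither is possible, and we find the improvement that is possible on convex quadratics. All results concern exact polar factors, as does the original guarantee. Our contributions are:

- **A global lower bound.** For large $n$ and any $\sigma>0$, we construct a least-squares problem on which OrthoSAM with small steps sustains a gradient norm of $(c_\star-o(1))\sqrt n\,\beta\rho$. This happens from every initialization, including a minimizer. A deterministic example gives the same order for full-batch training.
- **A matching upper bound.** On every convex quadratic, the leading coefficient of $\sqrt n\,\beta\rho$ drops from $1$ to $c_\star$ as the step size and noise tend to zero.
- **A separation from both ablations.** On convex quadratics, neither orthogonalization alone leaves a floor in this limit.

## 2 Related Work

**Convergence of SAM.** Si & Yun (2023) prove that deterministic SAM with fixed radius reaches approximate stationary points of smooth convex functions to any accuracy. They also give floors of order $\beta\rho$ in nonconvex and stochastic settings. Adly & Le (2026) and Oikonomou & Loizou (2026) study oscillations of SAM on quadratics at a fixed step size. Our floor persists as the step size vanishes and grows with the matrix size.

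**Sharpness-Aware Matrix Optimizers.** Orthogonalized descent was popularized by Muon (Jordan et al., 2024). Zhong et al. (2026) study a spectral perturbation with a Muon step empirically. Zhai et al. (2026) and Geetika et al. (2026) prove upper bounds with a radius-dependent residual for related methods with momentum. The closest result is Theorem 4.3 of Anonymous (2027), recalled below. We know of no earlier lower bound of order $\sqrt n\,\beta\rho$ for this update.

**Failures of Sign Descent.** Karimireddy et al. (2019) show that skewed noise or nonsmoothness can defeat sign descent. Parshakova et al. (2026) and Lai et al. (2026) give nonsmooth convex counterexamples for Muon, using losses that depend only on diagonal entries. We borrow both the use of skewness and the diagonal embedding. In our examples the loss is quadratic and the external noise is negligible or absent, so the algorithm must produce the skewed error itself.

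## 3 Orthogonalized Sharpness-Aware Minimization

Let $\theta\in\mathbb R^{m\times n}$ with $m\ge n$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. Define

$$\mathcal P(X)=\{O:\|O\|_{\rm op}\le1,\ \langle X,O\rangle=\|X\|_*\}.$$

For full-rank $X$, this set consists of the polar factor. Otherwise it contains the polar factors from all thin and compact SVDs. Every $O\in\mathcal P(X)$ has $\|O\|^2\le n$. With independent mini-batches $B_t$, OrthoSAM is

$$U_t\in\mathcal P(\nabla\mathcal L_{B_t}(\theta_t)),\quad g_t=\nabla\mathcal L_{B_t}\Big(\theta_t+\tfrac{\rho}{\sqrt n}U_t\Big),\quad S_t\in\mathcal P(g_t),\quad\theta_{t+1}=\theta_t-\eta_tS_t.\tag{1}$$

Our results hold for every measurable, non-anticipating choice from these sets.

**Problem Class.** Let $\mathcal Q(\beta,\sigma)$ consist of the problems

$$\mathcal L(\theta)=\mathcal L^\star+\tfrac12\langle\theta-\theta^\star,H(\theta-\theta^\star)\rangle,\qquad\nabla\mathcal L_B(\theta)=\nabla\mathcal L(\theta)+\xi_B,$$

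where $H$ is a self-adjoint operator on $\mathbb R^{m\times n}$ with $0\preceq H\preceq\beta I$, $\mathbb E\xi_B=0$, and $\mathbb E\|\xi_B\|^2\le\sigma^2$. For quadratic mini-batch losses, additive noise is forced by the original assumption of variance at most $\sigma^2$ at every $\theta$. For a constant step size $\eta$ and fixed $\theta_0$, the *error floor* is

$$F=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|.$$

**Limitation of the Existing Bound.** Theorem 4.3 of Anonymous (2027) applies to smooth losses bounded below and gives

$$F\le\tfrac12\beta\eta n+(\sqrt n+1)(\sigma+\beta\rho).\tag{2}$$

Smaller steps and larger batches remove everything except $(\sqrt n+1)\beta\rho$. This is the term we study.

**Normalization.** In the constructions and in Appendices A.1–A.4, we measure parameters in units of $\rho/\sqrt n$ and gradients in units of $\beta\rho/\sqrt n$. Then $0\preceq H\preceq I$, the perturbation is $U_t$, and the step size is $h_t=\eta_t\sqrt n/\rho$. The quantities $\sqrt n\,\beta\rho$ and $\beta\rho$ become $n$ and $\sqrt n$.

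## 4 Methodology

The constant can be read off from a loss that depends only on the diagonal of $\theta$, where orthogonalization takes signs. Suppose that half of the diagonal entries, the *drivers*, have almost zero gradient. The ascent step turns their noise, however small, into perturbations $\pm1$.

A suitable Hessian passes these perturbations to the other half, the *followers*, as mean-zero errors of standard deviation $1/2$. We make each error equal to $-r/2$ with probability $(1+\mu)/2$ and to $1/(2r)$ otherwise, where $r=\sqrt{(1-\mu)/(1+\mu)}$. This is the extremal distribution in Cantelli's inequality.

A follower whose true gradient is $b\in(0,r/2)$ now moves uphill at mean speed $\mu$. Together the followers raise the loss at rate $\mu bn/2$, which offsets the descent of one further entry with gradient $\mu bn/2$. That entry can therefore keep a gradient near $\mu rn/4$. The maximizing values are

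$$\mu_\star=\tfrac{\sqrt5-1}2,\qquad r_\star=\mu_\star^{3/2},\qquad\alpha=\mu_\star r_\star,\qquad c_\star=\alpha/4 .$$

We prove that this behavior can be made globally attracting, and that no convex quadratic, diagonal or not, has a larger leading constant.

### 4.1 Theory Development

**Theorem 4.1 (Global lower bound).** *For every $\varepsilon>0$ there is $n_0$ with the following property. For all $m\ge n\ge n_0$ and $\beta,\rho,\sigma,R>0$, there is a least-squares problem in $\mathcal Q(\beta,\sigma)$ such that, for every $\theta_0$ and every deterministic sequence $\eta_t>0$, the iterates (1) satisfy*

$$\frac{\sum_{t<T}\eta_t\,\mathbb E\|\nabla\mathcal L(\theta_t)\|}{\sum_{t<T}\eta_t}\ge(c_\star-\varepsilon)\sqrt n\,\beta\rho-\frac{C_0+C_1\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}.\tag{3}$$

*The constants $C_0,C_1$ do not depend on $T$ or the step sizes, and $C_1$ does not depend on $\theta_0$. If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then almost surely*

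$$\liminf_{t\to\infty}\|\nabla\mathcal L(\theta_t)\|\ge(c_\star-\varepsilon)\sqrt n\,\beta\rho,\qquad\liminf_{t\to\infty}\,(\mathcal L(\theta_t)-\mathcal L^\star)\ge R.$$

Since $R$ is arbitrary, the limiting excess loss has no bound in terms of $\beta,\rho,\sigma$ and $n$, even when training starts at a minimizer.

The noise only serves to switch the signs of the drivers. A deterministic oscillation of period three can do the same.

**Proposition 4.2 (Full-batch lower bound).** *For every $\varepsilon>0$ there are $n_0$ and $h_0>0$ with the following property. For all $m\ge n\ge n_0$ and $\beta,\rho>0$, there is a problem in $\mathcal Q(\beta,0)$ such that, for each constant step size $0<\eta\le h_0\rho/\sqrt n$, a nonempty open set of initializations satisfies*

$$\|\nabla\mathcal L(\theta_t)\|\ge\big(\tfrac1{18}-\varepsilon\big)\sqrt n\,\beta\rho\qquad\text{for all }t\ge0 .$$

### 4.2 Convergence Analysis

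The upper bound averages the update over windows in which the true gradient is almost constant. Within a window we use the following inequality, with $\kappa=1-r_\star\approx0.514$.

**Lemma 4.3 (Mean polar factor).** *Fix $G\in\mathbb R^{m\times n}$. Let $(g,S)$ be a random pair with finitely many values and $S\in\mathcal P(g)$. Put $X=g-G$. Then*

$$\|G\|\le\langle G+\kappa\,\mathbb EX,\mathbb ES\rangle+\alpha\,\mathbb E\big[\|X\|^2-\|g\|_*+\|G\|_*\big]+c_\star n+\sqrt{2\,\mathbb E\|X\|^2}.\tag{4}$$

Along a trajectory, the first term is controlled by the decrease of $\mathcal L+\kappa\|\nabla\mathcal L\|_*$. The orthogonal ascent rule makes the second term nonpositive up to small errors.

**Theorem 4.4 (Upper bound).** *Let $K\ge2$ be an integer and suppose that $\max\{\eta\sqrt n/\rho,\ \sigma/(\beta\rho)\}\le K^{-2K}$. For every problem in $\mathcal Q(\beta,\sigma)$ and every $\theta_0$, OrthoSAM with constant step size $\eta>0$ satisfies*

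$$F\le\Big(c_\star+\frac{10}{\sqrt K}\Big)\sqrt n\,\beta\rho+\sqrt2\,\beta\rho .$$

Combining this with (3) for constant steps determines the leading constant.

**Corollary 4.5.** *For every $\varepsilon>0$ there are $n_0$ and $\delta_0>0$ such that, whenever $m\ge n\ge n_0$ and $0<\sigma\le\delta_0\beta\rho$, all sufficiently small $\eta>0$ satisfy*

$$(c_\star-\varepsilon)\sqrt n\,\beta\rho\ \le\sup_{\mathcal Q(\beta,\sigma),\ \theta_0}F\ \le\ (c_\star+\varepsilon)\sqrt n\,\beta\rho .$$

### 4.3 Separating the Two Orthogonalizations

We now orthogonalize one step at a time, as in the ablation of Anonymous (2027), but without momentum.

**Proposition 4.6.** *Consider any problem in $\mathcal Q(\beta,\sigma)$ and any $\theta_0$.*

*(a) If the descent step in (1) is replaced by $\theta_{t+1}=\theta_t-\eta g_t$, then $\limsup_{\eta\to0}F\le2\sqrt n\,\sigma$.*

*(b) If the perturbation in (1) is replaced by $\rho\nabla\mathcal L_{B_t}(\theta_t)/\|\nabla\mathcal L_{B_t}(\theta_t)\|$, with $0/0=0$, then $\limsup_{\eta\to0}F\le2\sqrt n\,\sigma+8\sqrt{n\sigma\beta\rho}$.*

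Both bounds vanish as $\sigma\to0$ at fixed radius. The floor in Corollary 4.5 therefore requires both orthogonalizations.

## 5 Conclusion

The term $\sqrt n\,\beta\rho$ in the guarantee for idealized OrthoSAM has the correct order, already on least squares. On convex quadratics with large $n$, small positive noise and small steps, its optimal coefficient is $c_\star\approx0.0751$. The floor arises because the ascent step magnifies tiny fluctuations, and the descent step can turn these fluctuations into steady uphill motion.

## References

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

Anonymous. OrthoSAM: Orthogonal perturbations for sharpness-aware minimization. Submission to ICLR, 2027.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

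Geetika, S. S. Chauhan, G. Gupta, A. Jain, K. Kalyanaraman, and B. Chatterjee. Sharpness-aware orthogonalized momentum algorithms. arXiv:2610.32465, 2026.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

L. Lai, T. Lin, and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.

D. Oikonomou and N. Loizou. Curvature-scaled sharpness-aware minimization: Convergence beyond smoothness. arXiv:2610.29192, 2026.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

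D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.

Z. Zhai, W. Yan, and Y.-J. A. Zhang. Sharpness-aware Muon: Matrix-aware optimization with momentum-guided perturbations. arXiv:2610.37225, 2026.

W. Zhong, E. Milsom, and M. Murray. Sharpness-aware minimization and Muon: Robustness under the spectral norm. arXiv:2607.26001, 2026.

## A All Proofs

Write $\operatorname{clip}(v)=\min\{1,\max\{0,v\}\}$. Let $\operatorname{Sign}(v)=\{v/|v|\}$ for $v\ne0$ and $\operatorname{Sign}(0)=[-1,1]$. If $X$ is diagonal and $O\in\mathcal P(X)$, then $O_{ii}\in\operatorname{Sign}(X_{ii})$, because $|O_{ii}|\le1$ and $\sum_iX_{ii}O_{ii}=\sum_i|X_{ii}|$.

### A.1 Proof of Theorem 4.1

**The Construction.** Fix $0<\tau\le1/100$ and an even integer $N\ge9\tau^{-4}$. Choose an integer $\ell$ such that $\mu=1-2\ell/N$ is within $\tau$ of $\mu_\star$. Put $r=\sqrt{(1-\mu)/(1+\mu)}\in(0.47,0.5)$.

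Consider three families of vectors in $\mathbb R^N$:

- *drivers*, with $N/2$ entries $1$ and $N/2$ entries $-1$;
- *followers*, with $\ell$ entries $1/r$ and $N-\ell$ entries $-r$;
- *stabilizers*, $\sqrt{N/2}\,(e_a-e_{a'})$ for $a\ne a'$.

All have coordinate sum zero and squared norm $N$.

Let $x_0,\dots,x_{n-1}$ be the diagonal of $\theta$. Choose disjoint sets $I_D,I_F,I_S\subset\{1,\dots,n-1\}$ of sizes $k,k,j$. Assign vectors $v_i$ to their indices so that each set lists every member of its family equally often. With $d=2k+j$, for all large $n$ we can arrange

$$d\ge(1-\tau)n,\qquad\tau^2\le j/d\le2\tau^2,\qquad8/k\le\tau/4 .$$

Set $v_i=0$ for the remaining indices, including $i=0$.

Let $\Pi$ project onto the vectors with coordinate sum zero, and let $\gamma=(N-1)/(Nd)$. For each of the three index sets $I$, permutation invariance and a trace computation give

$$\sum_{i\in I}v_i=0,\qquad\gamma\sum_{i\in I}v_iv_i^\top=\frac{|I|}d\,\Pi.\tag{5}$$

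Define $y_I(x)=\gamma\sum_{i\in I}x_iv_i$ and $y(x)=\gamma\sum_ix_iv_i$. By (5) and Cauchy–Schwarz,

$$\|y_I(u)\|\le|I|/d\qquad\text{for }u\in[-1,1]^n.\tag{6}$$

Define $w\in\mathbb R^n$ by $w_0=(\mu-5\tau)k\ge k/2$, $w_i=1$ on $I_F$, and $w_i=0$ elsewhere. For $\lambda\in(0,1]$, put $b(x)=\lambda\langle w,x\rangle/\|w\|^2$. Then $|b(u)|\le8/k$ on $[-1,1]^n$. The loss is

$$\mathcal L-\mathcal L^\star=\frac{\|y(x)\|^2}{2\gamma}+\frac{\|w\|^2b(x)^2}{2\lambda},\qquad\partial_i\mathcal L=\langle v_i,y(x)\rangle+w_ib(x).\tag{7}$$

By (5), the Hessian of the first term is an orthogonal projection that annihilates $w$. The Hessian of the second is $\lambda ww^\top/\|w\|^2$. Hence $0\preceq H\preceq I$.

A mini-batch loss is obtained from (7) by replacing $y(x)$ with $y(x)+\nu\Pi e_\omega$ and $b(x)$ with $b(x)+\zeta$. Here $\omega$ is uniform on $\{1,\dots,N\}$, and $\zeta$ is independent and uniform on $\{7\nu l:l\in\mathbb Z,\ |l|\le\lceil1/\tau\rceil\}$. This is mean-zero label noise, with gradient variance proportional to $\nu^2$. Choose $0<\nu\le\tau^2$ small enough that the variance bound holds and $|\zeta|\le\tau/4$.

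Abbreviate $y=y(x)$ and $b=b(x)$. The diagonals $u,s$ of $U_t,S_t$ satisfy

$$\begin{aligned}u_i&\in\operatorname{Sign}\big(\langle v_i,\hat y\rangle+w_i(b+\zeta)\big),&\hat y&=y+\nu\Pi e_\omega,\\ s_i&\in\operatorname{Sign}\big(\langle v_i,z\rangle+w_i(b+\zeta+b(u))\big),&z&=\hat y+y(u).\end{aligned}\tag{8}$$

The update is $(y,b)\mapsto(y-h\,y(s),\,b-h\,b(s))$. In the next two steps, expectations are conditional on the past.

**The Variable $y$ Drifts to Zero.** We claim that, at every $x$,

$$\mathbb E\langle y,y(s)\rangle\ge N^{-2}\|y\|.\tag{9}$$

We first prove an order property. Suppose that $p_i\in\operatorname{Sign}(\langle v_i,q\rangle+w_ic)$ for some $q\in\mathbb R^N$ and $c\in\mathbb R$, and that $q_a>q_{a'}$. Then

$$y_I(p)_a\ge y_I(p)_{a'}\qquad\text{for }I=I_D,I_F,I_S.\tag{10}$$

To see this, match the indices $i\in I$ having $v_i(a)>v_i(a')$ bijectively with indices $i'\in I$ whose vectors have these two entries swapped. Since $\langle v_i,q\rangle>\langle v_{i'},q\rangle$ and $w_i=w_{i'}$, we have $p_i\ge p_{i'}$. Each pair contributes $\gamma(p_i-p_{i'})(v_i(a)-v_i(a'))\ge0$ to the difference in (10). Unmatched indices contribute zero.

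Now suppose $y_a>y_{a'}$. Unless $\omega=a'$, which has probability $1/N$, we have $\hat y_a>\hat y_{a'}$. Applying (10) to $u$ then gives $z_a>z_{a'}$.

Put $\Gamma=\sum_{a<a'}|y_a-y_{a'}|$. Each stabilizer occurs $j/(N(N-1))$ times. When $z_a>z_{a'}$, the copies of $\pm\sqrt{N/2}(e_a-e_{a'})$ have $s_i=\pm1$. Therefore

$$\mathbb E\langle y,y_{I_S}(s)\rangle\ge\frac j{dN^2}\sqrt{2N}\Big(1-\frac2N\Big)\Gamma\ge\tau^2N^{-3/2}\Gamma\ge3N^{-2}\Gamma .$$

Let $f=y_{I_D}(s)+y_{I_F}(s)$. By (6), $f_a-f_{a'}\ge-2$ always. By (10), $f_a-f_{a'}\ge0$ when $z_a>z_{a'}$. Since $y$ has coordinate sum zero,

$$\mathbb E\langle y,f\rangle=\frac1N\sum_{a<a'}(y_a-y_{a'})\,\mathbb E(f_a-f_{a'})\ge-2N^{-2}\Gamma .$$

Adding the two estimates and using $\Gamma\ge\|y\|$ proves (9).

**The Variable $b$ Drifts Upward.** Put $b_\dagger=r/2-2\tau$ and $\nu_0=\nu/(2\sqrt N)$. We claim that

$$\|y\|\le\nu_0\ \text{ and }\ b\le b_\dagger\quad\Longrightarrow\quad\mathbb E\langle w,s\rangle\le-\tau k.\tag{11}$$

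Here $|\langle v_i,y\rangle|\le\nu/2$ for all $i$. Every driver therefore has $u_i=v_i(\omega)$, and (5) gives $y_{I_D}(u)=(k/d)\Pi e_\omega$.

Every follower has $|\langle v_i,\hat y\rangle|\le\nu/2+\nu/r\le3\nu$. At most one value of $\zeta$ satisfies $|b+\zeta|\le3\nu$. Thus, with probability at least $1-\tau$, the vector $u$ is constant on $I_F$, so that $y_{I_F}(u)=0$. On this event,

$$z=(\nu+k/d)\Pi e_\omega+q,\qquad q=y+y_{I_S}(u),\qquad\|q\|\le3\tau^2 .$$

By (5), $\sum_{i\in I_F}\langle v_i,q\rangle^2\le18k\tau^4$. Hence at most $18\tau^2k\le\tau k$ followers have $\langle v_i,q\rangle>\tau$.

Exactly $(1+\mu)k/2$ followers have $v_i(\omega)=-r$. For all but at most $\tau k$ of them, the argument defining $s_i$ in (8) is at most

$$-r(\tfrac12-\tau^2)+\tau+b_\dagger+\tfrac\tau2=r\tau^2-\tfrac\tau2<0 .$$

So $\sum_{I_F}s_i\le-(\mu-2\tau)k$ on the event. Off the event, this sum is at most $k$. It follows that $\mathbb E\sum_{I_F}s_i\le-(\mu-4\tau)k$. Since $w_0s_0\le(\mu-5\tau)k$, we obtain (11).

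**Completing the Proof.** Let $\chi(v)=\int_0^v\operatorname{clip}$ and define

$$c=\frac{\lambda\tau k}{\|w\|^2},\qquad C=N^2\Big(1+\frac{1+c}{\nu_0}\Big),\qquad\Lambda=\frac C2\|y\|^2+\chi(b_\dagger-b).$$

By (11) when $\|y\|\le\nu_0$, and by $|b(s)|\le1$ otherwise,

$$\chi'(b_\dagger-b)\,\mathbb Eb(s)\le-c\,\chi'(b_\dagger-b)+(1+c)\|y\|/\nu_0 .$$

Combine this with (9), $\|y(s)\|\le1$, and the fact that $\chi'$ is 1-Lipschitz. We get

$$\mathbb E[\Lambda_{t+1}\mid\text{past}]\le\Lambda_t-h_t\big(\|y_t\|+c\,\chi'(b_\dagger-b_t)\big)+Ch_t^2.\tag{12}$$

Also, since $0<b_\dagger<1$,

$$\|\nabla\mathcal L\|\ge|\partial_0\mathcal L|=w_0|b|\ge w_0\big(b_\dagger-\chi'(b_\dagger-b)\big).\tag{13}$$

As $\tau\to0$, we have $w_0b_\dagger/n\to\mu_\star r_\star/4=c_\star$. Choose $\tau$ so that $w_0b_\dagger\ge(c_\star-\varepsilon)n$. Summing (12) in expectation and using (13) proves (3).

For the almost sure claims we use the theorem of Robbins & Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E[\Lambda_{t+1}\mid\text{past}]\le\Lambda_t-A_t+c_t$ with $\sum c_t<\infty$, then almost surely $\Lambda_t$ converges and $\sum A_t<\infty$.

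Apply this to (12). Because $\sum h_t=\infty$, both $\|y_t\|$ and $\chi'(b_\dagger-b_t)$ tend to zero along a common subsequence. Hence $\Lambda_t\to0$ and $\liminf b_t\ge b_\dagger$. The gradient claim follows from (13). By (7), the lower limit of the excess loss is at least $\|w\|^2b_\dagger^2/(2\lambda)$, which exceeds any prescribed level for small $\lambda$. ∎

### A.2 Proof of Proposition 4.2

Identify $\mathbb R^2$ with $\mathbb C$. Let $\varpi=e^{2\pi\mathrm i/3}$, $q=\lfloor(n-1)/6\rfloor$ and $0<\vartheta<\pi/12$. As drivers, take $q$ copies of each of $1,\varpi,\varpi^2$. As followers, take $q$ copies of each of these multiplied by $e^{2\mathrm i\vartheta}$. There are no stabilizers and no noise.

Use the loss (7) with $\gamma=1/(3q)$, $\lambda=1$, $w_0=q$, $w_i=1$ on the followers and $w_i=0$ elsewhere. Since $\gamma\sum v_iv_i^\top=I_2$ and $\sum w_iv_i=0$, we again have $0\preceq H\preceq I$, and the map $x\mapsto(y,b)$ is onto. Also $|b(u)|\le4/q$ on $[-1,1]^n$.

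Fix $0<b_\dagger<\frac23\cos(\pi/3+2\vartheta)$. Let $n$ be large, $h$ small, and $b$ close to $b_\dagger$. Suppose $0<|y|\le h$ and $|\arg y|<\pi/6$.

The three groups of drivers have ascent signs $(+,-,-)$, and all followers have ascent sign $+$. Thus $y(u)=2/3$ and $z=y+2/3$. Moreover,

$$\langle e^{2\mathrm i\vartheta}\varpi^{\pm1},\tfrac23\rangle\le-\tfrac23\cos(\pi/3+2\vartheta)<-b_\dagger .$$

So drivers and followers both have descent signs $(+,-,-)$, while $s_0=1$. This gives

$$\langle w,s\rangle=q+q-2q=0,\qquad y(s)=\tfrac43\cos\vartheta\,e^{\mathrm i\vartheta}.$$

The step therefore fixes $b$ and translates $y$. The point

$$y^\circ=\frac{4h\cos\vartheta}{3\sqrt3}\,e^{\mathrm i(\vartheta-\pi/6)}$$

lies in the interior of the region considered, and it is sent to $(1-\sqrt3e^{\mathrm i\pi/6})y^\circ=\varpi^{-1}y^\circ$.

The construction is invariant under rotation by $\varpi$, so $y^\circ$ has period three. Each of the three steps is locally a translation, so all nearby points also have period three. On this open set, $b$ stays constant and $\|\nabla\mathcal L\|\ge qb$ at every step. Taking $\vartheta$ small, $b_\dagger$ close to $1/3$ and $n$ large makes $qb/n\ge1/18-\varepsilon$. ∎

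### A.3 Proof of Lemma 4.3

By orthogonal invariance, assume $G$ is diagonal with entries $b_1,\dots,b_n\ge0$. Let $J$ be the $m\times n$ matrix with ones on the diagonal and zeros elsewhere. Put $\bar S=\mathbb ES$ and $\mu_i=-\bar S_{ii}\in[-1,1]$.

**A Weighted Inequality.** For weights $w_i\ge0$, let $W=\operatorname{diag}(w)$, and let $W'$ be $W$ padded with zeros to size $m\times m$. Define

$$Y_w=\tfrac12\big(W'(S-J)+(S-J)W\big).$$

Write the compact SVD as $g=\sum_k\lambda_kp_kq_k^\top$. The condition $S\in\mathcal P(g)$ forces $Sq_k=p_k$ and $S^\top p_k=q_k$. Therefore

$$\langle g,Y_w\rangle=\tfrac12\sum_k\lambda_k\sum_{i\le n}w_i\big(p_k(i)-q_k(i)\big)^2\ge0 .$$

Substituting $g=G+X$ and taking expectations gives

$$\sum_ib_iw_i(1+\mu_i)\le\mathbb E\langle X,Y_w\rangle.\tag{14}$$

**Choosing the Weights.** Set $a_i=\max\{\alpha,\mu_i/(1+\mu_i)\}$, with $a_i=\alpha$ if $\mu_i=-1$. Put $w_i=a_i-\alpha$ and $Z=\alpha S-\kappa\bar S+Y_w$. We claim that

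$$\mathbb E\|Z\|^2\le\alpha^2n.\tag{15}$$

The matrix $Z$ is the average of

$$Z_1=\alpha S-\kappa\bar S+(S-J)W\quad\text{and}\quad Z_2=\alpha S-\kappa\bar S+W'(S-J).$$

Each column of $Z_1$ and each row of $Z_2$ has the form $z=as-\kappa\bar s-we$, with $a=\alpha+w$. Here $s$ and $e$ are the corresponding columns or rows of $S$ and $J$, so $\|s\|\le1$. By convexity and $\|S\|^2\le n$, it suffices to show that $\mathbb E\|z\|^2\le\alpha^2\mathbb E\|s\|^2$. Expanding,

$$\mathbb E\|z\|^2=a^2\mathbb E\|s\|^2-\kappa(2a-\kappa)\|\bar s\|^2+w^2\|e\|^2-2w(a-\kappa)\langle\bar s,e\rangle .$$

If $w=0$, the claim follows from $0<\kappa<2\alpha$.

If $w>0$, write $\mu$ for the corresponding $\mu_i$. Then $\mu>0$, $a=\mu/(1+\mu)$, $\|e\|=1$ and $\langle\bar s,e\rangle=-\mu$. Using $\mathbb E\|s\|^2\le1$ and $\|\bar s\|^2\ge\mu^2$,

$$\begin{aligned}\mathbb E\|z\|^2-\alpha^2\mathbb E\|s\|^2&\le a^2(1-\mu^2)+\big((a-\kappa)\mu+w\big)^2-\alpha^2\\&=\frac{\mu^2(1-\mu)}{1+\mu}+r_\star^2(\mu-\mu_\star)^2-r_\star^2\mu_\star^2\\&=-\frac{2\mu_\star^2\,\mu\,(\mu-\mu_\star)^2}{1+\mu}\le0 .\end{aligned}$$

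The last equality uses $r_\star^2=\mu_\star^3=2\mu_\star-1=1-2\mu_\star^2$. This proves (15).

**Completing the Proof.** Let $\Psi$ be the right side of (4) without its last term. We have

$$\mathbb E\|g\|_*-\|G\|_*=\mathbb E\langle X,S\rangle-\sum_ib_i(1+\mu_i).$$

Together with (14), this gives

$$\Psi\ge\sum_ib_i\big(a_i(1+\mu_i)-\mu_i\big)+\mathbb E\big[\alpha\|X\|^2-\langle X,Z\rangle\big]+\frac{\alpha n}4 .$$

The expectation is at least $-\mathbb E\|Z\|^2/(4\alpha)\ge-\alpha n/4$. Also $a_i(1+\mu_i)-\mu_i\ge\max\{0,-\mu_i\}$. Hence $\Psi\ge\sum_ib_i\max\{0,-\mu_i\}$.

Next apply (14) with weights $w_i=b_i$, and put $A=\sum_ib_i^2(1+\mu_i)$. For $i\le n$, the $i$-th row and the $i$-th column of $S-J$ each have mean squared norm at most $2(1+\mu_i)$. Thus $\mathbb E\|Y_b\|^2\le2A$, and Cauchy–Schwarz gives $A\le2\,\mathbb E\|X\|^2$.

Finally, $1=\max\{0,-\mu_i\}+\min\{1,1+\mu_i\}$ and $\min\{1,1+\mu_i\}^2\le1+\mu_i$. The triangle inequality yields

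$$\|G\|\le\sum_ib_i\max\{0,-\mu_i\}+\sqrt A\le\Psi+\sqrt{2\,\mathbb E\|X\|^2}.\qquad∎$$

### A.4 Proof of Theorem 4.4

Put $\lambda=K^{-2K}$ and $G_t=\nabla\mathcal L(\theta_t)$. In normalized units, $h\le\lambda$, $\mathbb E\|\xi_t\|^2\le n\lambda^2$, and

$$U_t\in\mathcal P(G_t+\xi_t),\qquad g_t=G_t+\xi_t+HU_t,\qquad G_{t+1}=G_t-hHS_t .$$

Let $N_j=K^{2j}\lceil\lambda/h\rceil$ for $0\le j\le K$. Since gradient norms are nonnegative, it suffices to consider horizons $T$ divisible by $N_K$.

Write $\operatorname{avg}$ for the average over $0\le t<T$, and $|X|_T=(\operatorname{avg}\|X_t\|^2)^{1/2}$. We argue on a fixed sample path. Put $\zeta=|\xi|_T/\sqrt n$, so that $\mathbb E\zeta^2\le\lambda^2$.

**Choosing a Time Scale.** We use the standard energy-increment argument from regularity lemmas. Divide time into consecutive blocks of length $N_j$, and let $S^j_t$ be the mean of $S$ over the block containing $t$. These are orthogonal projections onto nested subspaces, so $\sum_{j<K}|S^j-S^{j+1}|_T^2\le n$.

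Choose $j<K$ with $|S^j-S^{j+1}|_T^2\le n/K$, and set $N=N_j$ and $M=KN$. Then $hN\le2K^{-2}$ and $hM\ge K\lambda$.

Define $(\mathcal AX)_t=M^{-1}\sum_{l=t-M}^{t-1}X_l$, with $X_l=0$ for $l<0$. This operator is a contraction in $|\cdot|_T$. Decompose

$$\mathcal AS-S^j=\mathcal A(S-S^j)+\mathcal A(S^j-S^{j+1})+(\mathcal A-I)S^{j+1}+(S^{j+1}-S^j).$$

In the first term, complete $N$-blocks sum to zero and each window meets at most two incomplete ones, so its norm is at most $4\sqrt n/K$. The second and fourth terms each have norm at most $\sqrt{n/K}$. The third vanishes outside the first $M$ steps of each block of length $KM$, so its norm is at most $2\sqrt{n/K}$. Hence

$$|\mathcal AS-S^j|_T\le8\sqrt{n/K}.\tag{16}$$

**Two Telescoping Sums.** Set $G_t=G_0$ for $t<0$. Then $hM\,H(\mathcal AS)_t=G_{t-M}-G_t$. The ascent rule gives

$$\langle U_t,G_{t-M}-G_t\rangle\le\|G_{t-M}\|_*-\|G_t\|_*+2\sqrt n\,\|\xi_t\| .$$

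Summing, and using (16) and the self-adjointness of $H$, we obtain

$$\operatorname{avg}\langle HU_t,S^j_t\rangle\le\frac{\|G_0\|_*}{hT}+\frac{2n\zeta}{K\lambda}+\frac{8n}{\sqrt K}.\tag{17}$$

Smoothness of $\mathcal L$ gives

$$\operatorname{avg}\langle G_t,S_t\rangle\le\frac{\mathcal L(\theta_0)-\mathcal L^\star}{hT}+\frac{hn}2.\tag{18}$$

**Completing the Proof.** On each $N$-block, apply Lemma 4.3 with $G$ equal to the first true gradient of the block and $(g,S)=(g_t,S_t)$ for uniform $t$ in the block. Then $X_t=HU_t+D_t$, where $D_t=G_t-G+\xi_t$. We have

$$\|G_t-G\|\le2K^{-2}\sqrt n,\qquad|D|_T\le\delta\sqrt n,\qquad\delta:=2K^{-2}+\zeta .$$

Since $H^2\preceq H$ and $U_t\in\mathcal P(G+D_t)$,

$$\|HU_t\|^2\le\langle HU_t,U_t\rangle=\langle g_t,U_t\rangle-\|G+D_t\|_*\le\|g_t\|_*-\|G\|_*+\sqrt n\,\|D_t\| .$$

It follows that

$$\|X_t\|^2-\|g_t\|_*+\|G\|_*\le3\sqrt n\,\|D_t\|+\|D_t\|^2 .$$

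Now average (4) over the blocks. Replacing $G$ by $G_t$ in $\|G\|$ and in $\langle G,S_t\rangle$ costs at most $2\delta n$. The contribution of $D_t$ to the $\kappa$ term is at most $\kappa\delta n$. The bracketed term contributes at most $\alpha(3\delta+\delta^2)n$, and the last term at most $\sqrt{2n}(1+\delta)$. Therefore

$$\operatorname{avg}\|G_t\|\le\operatorname{avg}\langle G_t,S_t\rangle+\kappa\operatorname{avg}\langle HU_t,S^j_t\rangle+c_\star n+\sqrt{2n}+(5\delta+\delta^2)n .$$

After inserting (17) and (18), the right side no longer depends on $j$. Take expectations and let $T\to\infty$. Since $(\mathbb E\delta^2)^{1/2}\le\frac94K^{-2}$ and $K\ge2$,

$$F\le c_\star n+\sqrt{2n}+n\Big[\kappa\Big(\frac2K+\frac8{\sqrt K}\Big)+\frac{45}{4K^2}+\frac{81}{16K^4}+\frac1{2K^4}\Big]\le c_\star n+\sqrt{2n}+\frac{10n}{\sqrt K}.$$

Undoing the normalization proves the theorem. ∎

### A.5 Proof of Proposition 4.6

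We use the original units and write $G=\nabla\mathcal L(\theta_t)$.

**(a)** The noise has mean zero, $\langle G,\theta_t-\theta^\star\rangle\ge\|G\|^2/\beta$, and $\langle U_t,G\rangle\ge\|G\|_*-2\sqrt n\|\xi_t\|$. Hence

$$\mathbb E\langle g_t,\theta_t-\theta^\star\rangle\ge\frac{\mathbb E\|G\|^2}\beta+\frac\rho{\sqrt n}\big(\mathbb E\|G\|-2\sqrt n\,\sigma\big).$$

Also $\mathbb E\|g_t\|^2\le2\,\mathbb E\|G\|^2+2(\sigma+\beta\rho)^2$. For $\eta\le1/\beta$, it follows that

$$\mathbb E\|\theta_{t+1}-\theta^\star\|^2\le\mathbb E\|\theta_t-\theta^\star\|^2-\frac{2\eta\rho}{\sqrt n}\big(\mathbb E\|G\|-2\sqrt n\,\sigma\big)+2\eta^2(\sigma+\beta\rho)^2 .$$

Summing gives $F\le2\sqrt n\,\sigma+\eta\sqrt n(\sigma+\beta\rho)^2/\rho$.

**(b)** Fix $\delta>0$. Define $\psi$ by $\psi(0)=0$ and $\psi'(v)=\operatorname{clip}(v/\delta-1)$. The function $V=\mathcal L+\rho\,\psi(\|\nabla\mathcal L\|)$ is a smoothed virtual loss in the sense of Si & Yun (2023). It is bounded below and has the Lipschitz gradient

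$$\nabla V=(1-\psi')G+\psi'g^\circ,\qquad g^\circ=G+\rho HG/\|G\|,$$

where $\psi'$ is evaluated at $\|G\|$.

If $\psi'>0$, then $\|G\|>\delta$, so $\|g_t-g^\circ\|\le(1+2\beta\rho/\delta)\|\xi_t\|$. Since $H\succeq0$, we also have $\|g^\circ\|_*\ge\|G\|$. Thus

$$\langle g^\circ,S_t\rangle\ge\|G\|-2\sqrt n\,(1+2\beta\rho/\delta)\|\xi_t\| .$$

If $\psi'<1$, then $\|G\|<2\delta$, so $\langle G,S_t\rangle\ge\|G\|-4\sqrt n\,\delta$. Summing the descent inequality for $V$ therefore gives

$$\limsup_{\eta\to0}F\le4\sqrt n\,\delta+2\sqrt n\,(1+2\beta\rho/\delta)\,\sigma .$$

Take $\delta=\sqrt{\sigma\beta\rho}$, or let $\delta\to0$ if $\sigma=0$. ∎

## B Limitations and Future Work

We do not analyze a fixed number of Newton–Schulz iterations, the rescaling of rank-deficient perturbations used in the implementation, or momentum. The results are worst-case and asymptotic. The dimension required in Theorem 4.1 is very large, and the step-size threshold in Corollary 4.5 depends on the dimension and the noise level. The improved upper bound is proved only for convex quadratics.

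Two questions remain open. At exactly zero noise, our results place the limiting constant between $1/18$ and $c_\star$ without determining it. Both examples also have singular Hessians, so they do not determine the floor on strongly convex quadratics with a given condition number.
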